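# Sharp Limits for Multiple Changepoint Estimation in Graphical Models with Sub-Gaussian Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional guarantee of Gibberd and Roy for the Group-Fused Graphical Lasso covers sub-Gaussian data-streams with bounded covariance eigenvalues. It requires jumps whose Frobenius norm grows at least linearly in the dimension $p$. For independent observations from this class, we determine up to constants the smallest jump at which some estimator can count and locate the changepoints. When the eigenvalue bound and confidence level are fixed, and the blocks and error tolerance are proportional to the sample size $T$, this jump is $\min\{p^{1/2},p^{3/4}T^{-1/2}\}$. The exponent can therefore be lowered from $1$ to $3/4$, but not to the Gaussian testing exponent $1/2$, even if every stream is exactly standard normal.

We also find the sharp rate for well-conditioned models of degree $d$ with blocks of length at least $d^2\log^2p$. If $d\le p^{1/2-\epsilon}$, a simultaneous change in $pd/2$ edges can require as large a change per edge, up to a constant, as a change in one edge. The upper bounds are attained by a sample-splitting estimator.

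## 1 Introduction

### 1.1 Motivation

When the dependency network behind a multivariate time-series is reorganised, many edges may change at once. This is the case for graph-wide changepoint methods: changes too weak to see one at a time should become visible when they are pooled. How much pooling achieves depends on how the noise on different edges is related. For Gaussian data the covariance matrix settles this. The theory of the graphical lasso, however, is often stated under the weaker condition that each coordinate is sub-Gaussian. We ask what can be achieved under that condition.

We observe independent, centred vectors in $\mathbb R^p$,
$$X^{(t)}\sim P_k,\qquad \tau_{k-1}<t\le\tau_k,\qquad k=1,\dots,K+1,\tag{1}$$
where $0=\tau_0<\dots<\tau_{K+1}=T$ and $K\ge0$ is unknown. The law $P_k$ has covariance $\Sigma^{(k)}$. Its precision matrix $\Theta^{(k)}$, when it exists, defines the graph of partial correlations. Blocks have length at least $n$, and consecutive covariances differ by at least $\eta$ in Frobenius norm. The problem is to find the smallest $\eta$ for which $K$ can be recovered and every $\tau_k$ located with error less than a tolerance $r$.

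### 1.2 Literature Review

We begin with changepoints in graphical models, and then turn to minimax testing.

Kolar and Xing (2012) estimate changepoints one node at a time. The Group-Fused Graphical Lasso (GFGL) of Gibberd and Nelson (2017) instead smooths the whole precision matrix. Gibberd and Roy (2017) state two changepoint guarantees for GFGL, both assuming that it returns the correct $K$. Their Theorem 3.1, for Gaussian data and $p\le r$, asks for $\eta\gtrsim\sqrt{p\log r/r}$. Their Theorem 3.2 uses only the coordinatewise tail condition of Ravikumar et al. (2011), and asks for
$$\eta\gtrsim p\sqrt{\log p/r}.\tag{2}$$

Later guarantees without sparsity retain a factor of at least $p$. This is true of Lin et al. (2024), who allow serial dependence under entrywise tail conditions, and of the Gaussian result of Li, Wang and Rinaldo (2023). Kaul et al. (2020) treat one changepoint between graphs of degree $d$, for observations that are sub-Gaussian as vectors. They obtain an error of order $p/\eta^2$ under conditions that include $\eta^2\gtrsim pd^2\log^3(p\vee T)/n$. Minimax results for spectral measures of the jump likewise assume sub-Gaussian vectors (Wang, Yu and Rinaldo, 2021; Moen, 2024).

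For testing a Gaussian covariance in Frobenius norm, Cai and Ma (2013) obtain the rate $\sqrt{p/n}$ when $p/n$ is bounded. Diakonikolas and Kane (2021) show that contamination makes this problem much harder. Blanchard and Fermanian (2021) bound the separation rate of mean tests through the Hilbert–Schmidt norm of the noise covariance, with lower bounds for Gaussian noise. Sparse Gaussian mean problems have an elbow at sparsity $\sqrt p$ (Baraud, 2002; Liu, Gao and Samworth, 2021). We know of no earlier result giving the optimal Frobenius jump for the class behind (2).

### 1.3 Paper Contribution

Theorem 3.1 gives the optimal jump, up to constants, for model (1) with sub-Gaussian coordinates and eigenvalues at most $\phi$. It is non-asymptotic, and is sharp simultaneously in the dimension, eigenvalue bound, spacing, tolerance and confidence level. It shows that (2) is the best condition that does not involve $\phi$. For fixed $\phi$ and $r\asymp n\asymp T$, the correct power of $p$ is $3/4$.

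Theorem 3.2 solves the same problem for well-conditioned models of degree $d$. Its lower bound needs $n\ge d^2\log^2p$.

The lower bounds use Walsh characters to build laws with standard normal coordinates, under which the rows of $XX^\top$ repeat the same information. A covariance problem with $p^2$ entries then becomes a problem about a distribution on at most $p$ symbols. For the dense bound we use the prior of Paninski (2008). For the sparse bound we use precision matrices supported on random signed Cayley graphs. The upper bounds rest on a fourth-moment inequality, Lemma 3(ii), which shows that these examples are extremal up to constants.

The lower bounds apply to every estimator, including GFGL with any tuning. We do not claim that GFGL attains the upper bounds, or that the lower bounds hold for jointly Gaussian data.

### 1.4 Notation

We write $|x|$ for the Euclidean norm and $\langle A,W\rangle=\operatorname{tr}(A^\top W)$. For a set $S$ of entries, $A_S$ agrees with $A$ on $S$ and is zero elsewhere, and $\|A\|_{(s)}=\max_{|S|=s}\|A_S\|_F$. Minimum and maximum are denoted by $\wedge$ and $\vee$.

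The constants $c,C$, and those implicit in $\asymp$, depend only on the sub-Gaussian parameter $\sigma$. In results on sparse graphs they may also depend on $\phi$. Throughout, $p\ge4$, the integers $r,n,T$ satisfy $1\le r\le n\le T/4$, and the error probability satisfies $0<\alpha\le1/10$. We put
$$\ell=\log\frac{T}{n\alpha},\qquad m=\frac r\ell .$$
Thus $m$ is the tolerance, discounted for the confidence level and the possible number of changepoints.

## 2 Estimator Formulation and Computation

### 2.1 A Sample-Splitting Estimator

The estimator takes $n,r,\alpha$ and a screening size $s\le p^2$ as inputs. It does not use $K,\eta,\phi$ or $\sigma$. Set
$$B=\lceil24\ell\rceil,\qquad m_0=\Big\lfloor\frac r{16000B}\Big\rfloor .$$
If $m_0=0$, it reports no changepoints. Otherwise, divide time into consecutive *bins* of $m_0$ points, and group these into *cells* of $H=\lfloor n/(10m_0)\rfloor$ bins. Discard any incomplete final cell. Within each cell, also choose $2B$ disjoint *batches* of $M=\lfloor Hm_0/(2B)\rfloor$ points. Then
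$$m_0\asymp m,\qquad H\ge1600B,\qquad \frac n{20}\le Hm_0\le\frac n{10},\qquad M\ge m_0,\qquad BM\asymp n.\tag{3}$$
A *window* is one cell, or two adjacent cells, with at least two further cells on either side.

**Definition 2.1 (Local rule).** For a given window, proceed as follows.

1. Take the second cell to its left and the second cell to its right. For $j\le2B$, let $D_j$ be the average of $XX^\top$ over the $j$th right batch, minus that over the $j$th left batch. Write $\bar D_I$ for the average over $j\in I$.
2. For each non-empty $I\subseteq\{1,\dots,B\}$, let $S_I$ index the $s$ entries of $\bar D_I$ that are largest in absolute value. List the matrices $A=(\bar D_{I'})_{S_I}$ for all such $I$ and all non-empty $I'\subseteq\{B+1,\dots,2B\}$.
3. A *rule* is a listed matrix $A$ together with a real threshold. It labels a bin $1$ if the bin average of $X^\top AX$ exceeds the threshold, and $0$ otherwise. Its *score* is the proportion of bins labelled $1$ in the cell immediately to the right of the window, minus that in the cell immediately to the left.

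The local rule is a rule of largest score.

**Definition 2.2 (Changepoint estimator).** Flag each one-cell window whose local rule scores more than $1/2$. Let $\hat K$ be the number of maximal runs of flagged cells. For each run, take the window formed by its first cell and the following cell. Use the local rule of this window to label its bins $L_1,\dots,L_{2H}$. Place a changepoint after the first $i$ bins, where $i\in\{0,\dots,2H\}$ minimises $\sum_{j\le i}(2L_j-1)$.

### 2.2 Comparison with Alternative Estimators

The analysis leading to (2) makes the Frobenius error of a sample covariance smaller than the jump. Here the estimated jump only has to supply a useful projection for fresh data, and its error may be far larger than the jump itself. Projections learned by sample splitting also appear in Wang and Samworth (2018) and Kim and Ramdas (2020).

Listing subsets of batches gives the sharp dependence on $\alpha$. Each list has at most $4^B\le4\{T/(n\alpha)\}^{34}$ members, so the running time is polynomial in $p$, $T$ and $1/\alpha$. The estimator serves to prove attainability, and its constants are not suitable for practice.

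## 3 Theoretical Limits of Changepoint Estimation

### 3.1 Unrestricted Graphs

**Assumption 1 (Sub-Gaussian coordinates).** There is a fixed $\sigma\ge1$ such that, in every block, $\Sigma_{ii}\le1$ and $\mathbb Ee^{\lambda X_i}\le e^{\sigma^2\Sigma_{ii}\lambda^2/2}$ for all $i$ and all $\lambda\in\mathbb R$.

**Assumption 2 (Bounded eigenvalues).** Every eigenvalue of every $\Sigma^{(k)}$ is at most $\phi$, where $2\le\phi\le p$.

**Assumption 3 (Spacing and jump size).** All blocks have length at least $n$, and $\|\Sigma^{(k+1)}-\Sigma^{(k)}\|_F\ge\eta$ for $k\le K$.

Taking $\phi=p$ imposes no restriction, since the trace is at most $p$.

**Definition 3.1 (Minimal jump).** The minimal jump $\eta_*$ is the infimum of those $\eta>0$ for which some estimator satisfies
$$\mathbb P\Big(\hat K=K\ \text{ and }\ |\hat\tau_k-\tau_k|<r\text{ for all }k\le K\Big)\ge1-\alpha\tag{4}$$
in every model (1) that meets the assumptions under consideration.

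**Theorem 3.1 (Minimal jump for unrestricted graphs).** *Under Assumptions 1–3,*
$$\eta_*^2\asymp p\,\min\left\{\phi,\ \ \frac\phi m\log\Big(e+\Big(m\wedge\frac p\phi\Big)\Big)+\sqrt{\frac{p\phi}{nm}}\right\}.\tag{5}$$
*The lower bound holds even if every coordinate is exactly $\mathcal N(0,1)$ and all covariance eigenvalues are at least $1/2$.*

*Proof.* The lower bound is proved in Appendix A. The upper bound is proved in Appendix B, using Definition 2.2 with $s=p^2$. ∎

The cap $p\phi$ is the order of the largest possible squared jump. The logarithmic term is needed even if the laws on both sides of a change are known. The square-root term is the cost of learning the direction of the change.

For fixed $\phi$ and $\alpha$, with $r\asymp n\asymp T$, the theorem reads
$$\eta_*\asymp\min\big\{p^{1/2},\ p^{3/4}T^{-1/2}\big\}.\tag{6}$$
Now take $\phi=p$, $n\asymp T$ and $\alpha$ a fixed negative power of $p$, as in Gibberd and Roy's Theorem 3.2. For $r\ge\log p$ we obtain $\eta_*\asymp p\sqrt{\log p/r}$. The constant in (2) does not depend on $\phi$. Among conditions with that property, (2) is therefore optimal, including its logarithm.

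### 3.2 Sparse Graphs

**Assumption 4 (Sparse, well-conditioned models).** Every eigenvalue of every $\Sigma^{(k)}$ is at least $1/\phi$. Each row of each $\Theta^{(k)}$ has at most $d$ non-zero off-diagonal entries, where $1\le d<p$.

**Theorem 3.2 (Minimal jump for sparse graphs).** *Under Assumptions 1–4, if $n\ge d^2\log^2p$, then*
$$\eta_*^2\asymp p\,\min\left\{1,\ \ \frac{\log(e+(m\wedge d))}m+\frac dn\log\Big(1+\frac1d\sqrt{\frac{pn}m}\Big)\right\},\tag{7}$$
*with constants depending on $\sigma$ and $\phi$. The upper bound does not need the condition on $n$. The lower bound holds with exactly $\mathcal N(0,1)$ coordinates.*

**Corollary 3.3 (A graph-wide change that cannot be located).** *Let $p\ge8$ be a power of two, $\epsilon>0$, $d\le p^{1/2-\epsilon}$, $n\ge d^2\log^2p$ and $T=4n$. There is a finite family of models with $\mathcal N(0,1)$ coordinates, eigenvalues in $[1/2,2]$ and one changepoint $\tau_1\in\{n,3n\}$, such that:*

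1. *the first graph is $d$-regular, and its $pd/2$ edges all have partial correlation $\pm\theta$, where $\theta^2\ge\epsilon\log p/(1000n)$;*
2. *the second graph is empty;*
3. *both blocks satisfy the incoherence condition of Gibberd and Roy (2017, Assumption 5) with parameter $9/10$;*
4. *no estimator achieves $|\hat\tau_1-\tau_1|<n$ with probability at least $9/10$ throughout the family.*

*Proof.* The lower bound and the corollary are proved in Appendix A. The upper bound is proved in Appendix B, using the screening size
$$s=p^2\wedge\big(3pd\vee\lceil p^2/u^2\rceil\big),\qquad u:=d^{-1}\sqrt{pn/m}.\tag{8}$$
∎

For fixed $\ell$ and $\eta^2\le p$, Theorem 3.2 gives an error of order at most $(p/\eta^2)\log(e+d)$ once $\eta^2\gtrsim pd\log(pn)/n$. This is the rate of Kaul et al. (2020) up to the factor $\log(e+d)$. It needs a signal condition that is linear rather than quadratic in $d$, and it allows unknown $K$ and weaker tail assumptions. Under these assumptions the extra factor is necessary when $m\ge d$.

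## 4 Discussion

### 4.1 A note on graph-wide and node-wise jumps

Gibberd and Roy argue that graph-wide estimation can exploit changes that are small at each node. Corollary 3.3 shows that their high-dimensional assumptions do not guarantee such a gain. By Bernstein's inequality, sample covariances over a fixed number of intervals of length proportional to $n$ are entrywise accurate to order $\sqrt{\log p/n}$. A large multiple of this quantity in a *single* entry is therefore enough to locate a change to within a fixed fraction of $n$. In the corollary, a small multiple of it on up to $p^{3/2-\epsilon}/2$ edges is not enough.

The reason is that, in the example, every row of $XX^\top$ is a permutation of every other row. Neither the marginals, the eigenvalues nor incoherence reveal this redundancy. It also explains the form of (7). For $m\asymp n$, the last term is the squared separation rate for a $d$-sparse mean in $\mathbb R^p$, which is the size of one neighbourhood.

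### 4.2 Behaviour with increasing dimensionality

Suppose that the change is shared by the streams, so that $\eta^2=\psi^2p$ for a small constant $\psi$. In the setting of (6), the required sample size is of order $\sqrt p/\psi^2$. Adding streams thus makes the worst case harder even though the signal grows with them. Taking $r=n=p$ and $T=4p$ gives $\eta_*\asymp p^{1/4}$, whereas the Gaussian condition of Gibberd and Roy asks only for order $\sqrt{\log p}$. That condition cannot be extended to sub-Gaussian coordinates.

If the observations are sub-Gaussian as vectors, with bounded parameter, then independent observations satisfy $\mathbb E(X^\top X')^4\le Cp^2$. Using this in place of Lemma 3(ii) replaces the square-root term in (5) by $(nm)^{-1/2}$, which the logarithmic term absorbs. The exponent $3/4$ is therefore caused by the gap between coordinatewise and joint tail control.

The laws used in Theorem 3.1 need not be singular. Replacing $X$ by $(X+G)/\sqrt2$, with independent $G\sim\mathcal N(0,I)$, gives smooth positive densities and preserves the marginals and eigenvalue bounds. It halves the jumps and adds no information. We leave open the sharp sparse rate when $n<d^2\log^2p$.

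## Appendix A. Proof of the Lower Bounds

### A.1 Reduction to prediction

**Lemma 1.** *Let $P_*$ be a fixed law and $P$ a random law taking finitely many values. Suppose that all these laws are admissible for a block, and that the covariances of $P$ and $P_*$ always differ by at least $\eta$ in Frobenius norm. Given $P$, draw an i.i.d. sequence from it, and let $\bar P_i$ be the conditional law of observation $i+1$ given the first $i$. If*
$$\kappa:=\max_{i\le3n}\mathbb E\,\chi^2(\bar P_i\|P_*)\le\frac1{40m},$$
*then $\eta_*\ge\eta$.*

*Proof.* Form $G=\lfloor T/(4n)\rfloor$ segments of length $4n$. Independently for each segment, draw a fair bit $\beta$ and a copy of $P$. Sample its first $n+2r\beta$ points from that copy and the rest from $P_*$. Use $P_*$ also after the last segment. Assumption 3 holds, and the event in (4) determines all the bits.

Within one segment, the chain rule bounds the Kullback–Leibler divergence of the case $\beta=1$ from the case $\beta=0$ by
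$$\sum_{i=n}^{n+2r-1}\mathbb E\,\mathrm{KL}(\bar P_i\|P_*)\le2r\kappa\le\ell/20.$$
The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). The Bayes error for a bit is therefore at least $y=\frac14e^{-\ell/20}$. Since $T/n\le8G$ and $\alpha\le1/10$,
$$Gy\ge\tfrac14(\alpha/8)^{1/20}\ge2\alpha.$$
The posterior factorises over segments. Hence the probability of recovering every bit is at most $(1-y)^G\le e^{-2\alpha}<1-\alpha$. ∎

### A.2 Laws built from characters

Let $p_0$ be the largest power of two not exceeding $p$. Choose powers of two $2\le D\le b\le p_0$. Let $\mathbb G$ be the binary vector space with $D$ elements, and write $\chi_x(g)=(-1)^{x\cdot g}$ for its characters. For a function on $\mathbb G$, let $\|\cdot\|$ denote the $L^2$ norm under the uniform law. The characters are orthonormal.

Split the first $p_0$ coordinates into clusters of size $b$. Give coordinate $i$ a label $x(i)\in\mathbb G$, using each label $b/D$ times in each cluster. Fix $z\ge0$. For a function $w\ge0$ on $\mathbb G$ with average one, define a law $Q_w$ as follows.

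- Draw $Z\sim\mathcal N(0,1)$, and independently draw $g\in\mathbb G$ with probability $w(g)/D$.
- If $|Z|\ge z$, put $X_i=\pm Z\chi_{x(i)}(g)$ for $i\le p_0$, with one independent fair sign per cluster.
- If $|Z|<z$, put $X_i=\pm Z$ for $i\le p_0$, with one independent fair sign per coordinate.
- Let the remaining coordinates be independent standard normals.

Write $a=\mathbb E[Z^2\mathbf 1\{|Z|\ge z\}]$, $\pi=\mathbb P(|Z|\ge z)$ and $\lambda=ab/D$.

**Lemma 2.** *Every coordinate under $Q_w$ is $\mathcal N(0,1)$. The covariance $\Sigma_w$ is block diagonal over the clusters, with an identity block for the remaining coordinates. On each cluster its eigenvalues are $1-a+\lambda w(g)$ for $g\in\mathbb G$, together with $b-D$ copies of $1-a$. Moreover,*
$$\|\Sigma_w-\Sigma_1\|_F^2=p_0a\lambda\|w-1\|^2,\qquad\chi^2(Q_w\|Q_1)\le\pi\|w-1\|^2.\tag{9}$$

*Proof.* Given $Z$, each of the first $p_0$ coordinates is $Z$ times a fair sign, which gives the marginals. Signs in different clusters are uncorrelated. On a cluster, the vectors $h_g=(\chi_{x(i)}(g))_i$ are orthogonal with squared length $b$, and the covariance is
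$$(1-a)I+\frac aD\sum_gw(g)h_gh_g^\top.$$
This gives the eigenvalues. Summing their squared differences over the $p_0/b$ clusters gives the Frobenius norm.

Finally, consider a variable that equals $g$ with probability $\pi$ and a fixed blank symbol otherwise. Its $\chi^2$ divergence is $\pi\|w-1\|^2$. The vector $X$ can be generated from it without knowing $w$, so data processing gives the last claim. ∎

We apply Lemma 1 with $P_*=Q_1$ and $P=Q_w$. Since $Q_w$ is affine in $w$, we have $\bar P_i=Q_{\bar w_i}$, where $\bar w_i$ is the posterior mean of $w$ after $i$ observations. Thus
$$\kappa\le\pi\max_{i\le3n}\mathbb E\|\bar w_i-1\|^2.\tag{10}$$

### A.3 The logarithmic terms

For Theorem 3.1 put $\bar b=p$. For Theorem 3.2 put $\bar b=d+1$ and carry out this subsection with $\phi=2$. In either case $\bar b\ge\phi$.

Suppose first that $m\ge1$. Let $\nu=m\wedge(\bar b/\phi)$, and choose $z$ so that $a=1/(e+\sqrt\nu)$. Integration by parts gives $a\ge\sqrt{2/\pi_0}\,ze^{-z^2/2}$, where $\pi_0=3.14\ldots$. The right side exceeds $1/e$ at $z=1$, and $a$ decreases with $z$. Hence $z\ge1$ and $a\ge e^{-z^2}$, so
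$$\pi\le a/z^2\le a/\log(1/a).$$

Take $D=2$, and let $b$ be the largest power of two not exceeding $\bar b\wedge\phi/(2a)$. Since $a\bar b\ge\phi/(e+1)$, we have $\phi/16\le\lambda\le\phi/4$. Use the deterministic weight $w=(1+\theta,1-\theta)$ with
$$\theta^2=\frac{\log(1/a)}{40am}\le\frac{(e+\sqrt m)^2}{40m}\le1 .$$
All eigenvalues lie in $[1/2,\phi]$, and the precision matrices have degree at most $b-1$. By (10), $\kappa\le\pi\theta^2\le1/(40m)$. Lemma 1 and (9) now give
$$\eta_*^2\ge p_0a\lambda\theta^2\ge c\,\frac{p\phi}m\log(e+\nu).\tag{11}$$

If $m<1$, the construction for $m=1$ still satisfies Lemma 1 and gives $\eta_*^2\ge cp\phi$. This proves both lower bounds in that case, so we assume $m\ge1$ for the rest of this appendix.

### A.4 The dense term

Take $a=1/2$ and $b=p_0$. Let $D$ be the smallest power of two with $p_0/D\le\phi/2$. Then $2\le D\le p_0$, $D\ge p/\phi$ and $\phi/8<\lambda\le\phi/4$.

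Following Paninski (2008), pair the elements of $\mathbb G$. On the $j$th pair, let $w$ take the values $1+\theta\omega_j$ and $1-\theta\omega_j$, where the $\omega_j$ are independent fair signs and $\theta\le1$. All eigenvalues again lie in $[1/2,\phi]$.

Let $\mathcal X$ denote $i\le3n$ observations, and write $\mathrm I$ for mutual information. Pinsker's inequality, independence of the signs and (9) give
$$\sum_j\mathbb E\big(\mathbb E[\omega_j\mid\mathcal X]\big)^2\le2\sum_j\mathrm I(\omega_j;\mathcal X)\le2\,\mathrm I(\omega;\mathcal X)\le2i\,\mathbb E\,\mathrm{KL}(Q_w\|Q_1)\le6n\theta^2.$$
Multiplying by $2\theta^2/D$ and using (10), we find $\kappa\le12n\theta^4/D$. We may therefore take $\theta^2=1\wedge\sqrt{D/(480nm)}$, which yields
$$\eta_*^2\ge p_0\lambda\theta^2/2\ge cp\min\big\{\phi,\sqrt{p\phi/(nm)}\big\}.\tag{12}$$

### A.5 The sparse term

Take $z=0$ and $b=D=p_0$, so that $a=\pi=\lambda=1$. Identify the first $p_0$ coordinates with $\mathbb G$. Put $d_0=d\wedge(p_0-1)\ge d/2$. Choose $d_0$ disjoint subsets of $\mathbb G\setminus\{0\}$, each of size
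$$J=\lfloor(p_0-1)/d_0\rfloor\ge p/(8d).$$
Independently for each $j$, draw a uniform element $x_j$ of the $j$th subset and a fair sign $\omega_j$. With $u$ as in (8), define
$$f=\sum_{j=1}^{d_0}\omega_j\chi_{x_j},\qquad\theta^2=\frac{\log(1+u)}{1000n},\qquad w=\frac1{\zeta(1-\theta f)},$$
where $\zeta$ makes the average of $w$ equal to one.

**Admissibility.** For $y\ge1$ we have $\log(1+y\sqrt p)\le y\log(1+\sqrt p)\le y\log p$. Apply this with $y=\sqrt n/d$, and then with $y=\sqrt{n/m}$. In both cases $u\le y\sqrt p$. Using $n\ge d^2\log^2p$, we obtain
$$\theta^2d^2\le10^{-3},\qquad\theta^4d^2\le10^{-6}/m.\tag{13}$$
In particular $|\theta f|\le1/4$. Since $f$ has average zero, $1\le\zeta\le4/3$, and so $w\in[3/5,4/3]$. By Lemma 2, the precision matrix on $\mathbb G$ is
$$\Theta_{xy}=\frac1D\sum_g\frac{\chi_{x+y}(g)}{w(g)}=\zeta\Big(\mathbf 1\{x=y\}-\theta\sum_j\omega_j\mathbf 1\{x+y=x_j\}\Big).\tag{14}$$
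Its graph is a $d_0$-regular Cayley graph, while $\Sigma_1=I$. Assumptions 1, 2 and 4 therefore hold.

**Jump size.** Let $\rho=\theta^2f^2/(1-\theta f)$, and let $\bar\rho$ be its average. Then $\zeta=1+\bar\rho$ and $w-1-\theta f=\zeta^{-1}\{\rho-\bar\rho(1+\theta f)\}$. It follows that
$$\|w-1-\theta f\|\le\tfrac94\|\rho\|\le3\theta^2\|f^2\|.\tag{15}$$
Since $\|f\|=\sqrt{d_0}$ and $\|f^2\|\le d\|f\|$, we get $\|w-1\|\ge\theta\sqrt{d_0}/4$. By (9), the squared jump is at least $cpd\theta^2$.

**Prediction.** The random signs give $\mathbb E\|f^2\|^2\le3d^2$. Let $\bar f_i$ be the posterior mean of $f$. By (15) and Jensen's inequality,
$$\mathbb E\|\bar w_i-1\|^2\le2\theta^2\,\mathbb E\|\bar f_i\|^2+54\theta^4d^2.\tag{16}$$

Fix $x$ in the $j$th subset, and consider the coefficient of $\chi_x$ in $f$. The second moment of its posterior mean can only increase if we reveal the latent variables $g_1,\dots,g_i$ and all $(x_l,\omega_l)$ with $l\ne j$. There then remain $2J$ equally likely hypotheses. Write $F_{y,\pm}$ for their probability mass functions on $\mathbb G^i$, and $\bar F$ for their average. The posterior mean of the coefficient is $(F_{x,+}-F_{x,-})/(2J\bar F)$.

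Any two of these hypotheses have $|f-f'|\le2$. Their unnormalised weights, and hence their normalising constants, are within a factor $1+8\theta/3$ of each other. Thus $|w/w'-1|\le8\theta$. The $\chi^2$ divergence between their laws on $\mathbb G^i$ is consequently at most
$$(1+64\theta^2)^{3n}-1\le e^{192n\theta^2}-1\le u.$$
By convexity, $1/\bar F$ is at most the average of the functions $1/F_{y,\pm}$. For each such $F=F_{y,\pm}$,
$$\sum\frac{(F_{x,+}-F_{x,-})^2}F\le2\chi^2(F_{x,+}\|F)+2\chi^2(F_{x,-}\|F)\le4u.$$
The second moment of the posterior mean is therefore at most $u/J^2$. Summing over the $d_0J$ possible characters gives $\mathbb E\|\bar f_i\|^2\le8d^2u/p$.

Insert this in (16), and use $\log(1+u)\le u$ and (13):
$$\kappa\le\frac{16d^2u^2}{1000np}+\frac{54}{10^6m}\le\frac1{40m}.$$
Lemma 1 gives
$$\eta_*^2\ge c\,\frac{pd}n\log(1+u).\tag{17}$$

### A.6 Summary

Equations (11) and (12) prove the lower bound in Theorem 3.1. Equations (11) and (17) prove that in Theorem 3.2.

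For Corollary 3.3, use A.5 with $r=n$ and $\alpha=1/10$. Then $m=n/\log40\ge1$, $d_0=d$ and $u\ge p^\epsilon$. The proof of Lemma 1 uses a single segment, which gives statements 1, 2 and 4.

The incoherence condition concerns $\Gamma=\Sigma\otimes\Sigma$ and the support $\mathcal M$ of $\Theta$. With parameter $9/10$, it asks that $\Gamma_{\mathcal M^c\mathcal M}\Gamma_{\mathcal M\mathcal M}^{-1}$ have absolute row sums at most $1/10$. This is immediate for $\Sigma=I$. For (14), a Neumann series shows that $\zeta\Sigma-I$ has absolute row sums at most $\theta d/(1-\theta d)\le0.04$. Those of $\zeta^2\Gamma-I$ are then at most $0.09$. The required row sums are at most $0.09/0.91<1/10$. ∎

## Appendix B. Proof of the Upper Bounds

Two covariance matrices satisfying Assumptions 1 and 2 obey
$$\|\Sigma-\Sigma'\|_F^2\le\|\Sigma\|_F^2+\|\Sigma'\|_F^2\le2p\phi.$$
For larger $\eta^2$ only $K=0$ is possible, so $\eta_*^2\le2p\phi$. This proves the upper bounds when $m_0=0$, since $m$ is then bounded. It also covers the case where the minimum in (5) or (7) equals its first argument. We exclude these cases below, and may use (3).

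For $L>0$ define
$$v(L)=\frac{p\phi}L\log\Big(e+\Big(L\wedge\frac s{p\phi}\Big)\Big),\qquad v=v(m).$$
This function is decreasing, and $v(M)\le v(m_0)\le Cv$. We use the standard inequalities of Bernstein, Hoeffding and McDiarmid, and symmetrisation and contraction, as in Boucheron, Lugosi and Massart (2013).

### B.1 Moment bounds

**Lemma 3.** *Let $X,X'$ be independent, with possibly different laws satisfying Assumptions 1 and 2. Put $Y=XX^\top$ and $Y'=X'X'^\top$. Let $W_L$ be the average of $L$ independent copies of $Y-\mathbb EY$.*

*(i) If $A$ has at most $s$ non-zero entries, then $\mathbb E|\langle A,W_L\rangle|\le C\sqrt{v(L)}\,\|A\|_F$.*

*(ii) For any set $S$ of entries, $\mathbb E\langle(Y-\mathbb EY)_S,\,Y'-\mathbb EY'\rangle^2\le Cp\phi|S|$.*

*(iii) With $x=\log(ep^2/s)$, we have $\mathbb E\|W_L\|_{(s)}\le C\sqrt s\,(\sqrt{x/L}+x/L)$.*

*Proof.* Assumption 1 gives $\mathbb Ee^{X_i^2/(4\sigma^2)}\le\sqrt2$. Thus the entries of $Y$ are uniformly sub-exponential. By convexity, $R=|X|^2/p$ also satisfies $\mathbb Ee^{R/(4\sigma^2)}\le\sqrt2$.

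(i) Let $\|A\|_F=1$. We have $|\langle A,Y\rangle|\le|X||AX|$ and $\mathbb E|AX|^2\le\phi$. The variable $\langle A,Y\rangle\mathbf 1\{R\le t\}$ therefore has second moment at most $p\phi t$. Its centred average contributes at most $\sqrt{p\phi t/L}$.

Let $U=\langle A,Y\rangle\mathbf 1\{R>t\}$. Cauchy–Schwarz gives $\mathbb E|U|\le C\sqrt{p\phi}\,e^{-ct}$. The $L^4$ norm of $\langle A,Y\rangle$ is at most $C\sum|A_{ij}|\le C\sqrt s$, so also $(\mathbb EU^2)^{1/2}\le C\sqrt s\,e^{-ct}$. The centred average of $U$ thus contributes at most
$$Ce^{-ct}\big(\sqrt{p\phi}\wedge\sqrt{s/L}\big)=Ce^{-ct}\sqrt{\frac{p\phi}L\Big(L\wedge\frac s{p\phi}\Big)}.$$
Take $t$ to be a large multiple of the logarithm in $v(L)$.

(ii) Centring each variable in turn can only reduce the second moment. It is enough to bound $\mathbb E\langle Y_S,Y'\rangle^2$. On the event $|X'|\le|X|$,
$$\langle Y_S,Y'\rangle^2=(X'^\top Y_SX')^2\le|X|^2|Y_SX'|^2.$$
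The expectation of the right side is at most
$$\phi\,\mathbb E\big[|X|^2\|Y_S\|_F^2\big]=\phi\sum_{l=1}^p\sum_{(i,j)\in S}\mathbb EX_l^2X_i^2X_j^2\le Cp\phi|S|.$$
Since $\langle Y_S,Y'\rangle=\langle Y'_S,Y\rangle$, the complementary event is handled by exchanging $X$ and $X'$.

(iii) Put $y=C(\sqrt{x/L}+x/L)$. Bernstein's inequality gives $\mathbb P(|(W_L)_{ij}|>(1+t)y)\le2e^{-x(1+t)}$ for $t\ge0$. Since $x\ge1$, integration gives $\mathbb E(|(W_L)_{ij}|-y)_+^2\le4y^2e^{-x}$. Now use
$$\|W_L\|_{(s)}^2\le2sy^2+2\sum_{i,j}(|(W_L)_{ij}|-y)_+^2.\qquad∎$$

### B.2 Selecting batches

The next lemma turns bounds in expectation into bounds with exponentially small failure probability. Its proof adapts the median-of-means argument of Lugosi and Mendelson (2019). Passing to a well-behaved subset is an idea from robust estimation (Steinhardt, Charikar and Valiant, 2018).

**Lemma 4.** *Let $\xi_1,\dots,\xi_B$ be i.i.d. integrable, centred random matrices, with $B\ge6$ and average $\bar\xi$. For $l=1,2$, let $\mathcal A_l=-\mathcal A_l$ be a bounded set of matrices, and put*
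$$\Psi_l(W)=\sup_{A\in\mathcal A_l}\langle A,W\rangle,\qquad\mu_l=\mathbb E\Psi_l(\bar\xi)+\sup_{A\in\mathcal A_l}\mathbb E|\langle A,\xi_1\rangle|.$$
*With probability at least $1-e^{-B/8}$, there is a non-empty $I$ whose average $\bar\xi_I$ satisfies $\Psi_l(\bar\xi_I)\le32\mu_l$ for both $l$.*

*Proof.* Let $G_l(I)=\sup_{A\in\mathcal A_l}\sum_{j\in I}|\langle A,\xi_j\rangle|$. For independent fair signs $\varepsilon_j$, symmetrisation and contraction give
$$\mathbb EG_l(\{1,\dots,B\})\le B\sup_{A\in\mathcal A_l}\mathbb E|\langle A,\xi_1\rangle|+2\,\mathbb E\Psi_l\Big(\sum_j\varepsilon_j\xi_j\Big)\le4B\mu_l.$$
The last step uses $\mathbb E\Psi_l(\sum\varepsilon_j\xi_j)\le2\,\mathbb E\Psi_l(\sum\xi_j)$, which holds for centred variables.

Call $I$ good if $G_l(I)\le16B\mu_l$ for both $l$. By Markov's inequality, the full set is good with probability at least $1/2$. Let $F$ be the least number of indices whose removal leaves a good set. Subsets of good sets are good, so changing one $\xi_j$ changes $F$ by at most one. McDiarmid's inequality bounds each tail of $F-\mathbb EF$ at level $t$ by $e^{-2t^2/B}$.

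Since $\mathbb P(F=0)\ge1/2$, the lower tail gives $\mathbb EF\le\sqrt{B\log2/2}\le B/4$. The upper tail then gives $\mathbb P(F>B/2)\le e^{-B/8}$. A good set with $|I|\ge B/2$ satisfies $\Psi_l(\bar\xi_I)\le G_l(I)/|I|\le32\mu_l$. ∎

### B.3 The list contains a good rule

Consider a window for which the two cells on the left lie in one block, and the two on the right lie in the next. Let the covariances be $\Sigma$ and $\Sigma'$. Put $\Delta=\Sigma'-\Sigma$ and $\xi_j=D_j-\Delta$. The *population score* of a fixed rule is the expectation of its score.

**Lemma 5 (Projection).** *Fix $S$ with $|S|=s$, and suppose that, for a sufficiently large $C$,*
$$\|\Delta_S\|_F^2\ge C\Big(v+\sqrt{\frac{p\phi s}{nm}}\Big).\tag{18}$$
*With probability at least $1-e^{-B/8}$, one of the matrices $A=(\bar D_{I'})_S$ has a threshold with population score at least $19/20$.*

*Proof.* Let $W$ and $W'$ be centred bin averages of $XX^\top$ from the two laws, independent of the data. Define the deterministic seminorm
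$$N(A)=\mathbb E|\langle A,W\rangle|+\mathbb E|\langle A,W'\rangle|.$$
By Lemma 3(i), $N(V_S)\le C\sqrt v\|V_S\|_F$ for every matrix $V$.

Apply Lemma 4 to the last $B$ batches, with $\Psi_1(V)=|\langle\Delta_S,V\rangle|$ and $\Psi_2(V)=N(V_S)$. Lemma 3(i) gives $\mu_1\le C\sqrt v\|\Delta_S\|_F$. The seminorm $\Psi_2$ is represented by
$$\mathcal A_2=\{A:\langle A,V\rangle\le N(V_S)\text{ for all }V\}.$$
Members of this set are supported on $S$ and have Frobenius norm at most $C\sqrt v$. The supremum in $\mu_2$ is therefore at most $Cv$.

In the second moments of $\langle\bar\xi_S,W\rangle$ and $\langle\bar\xi_S,W'\rangle$, all cross terms vanish. Lemma 3(ii) bounds these moments by $Cp\phi s/(BMm_0)$. Hence
$$\mu_2\le C\big(v+\sqrt{p\phi s/(nm)}\big).$$

For the subset $I'$ supplied by Lemma 4, the matrix $A=\Delta_S+(\bar\xi_{I'})_S$ satisfies
$$\langle A,\Delta\rangle\ge\|\Delta_S\|_F^2-32\mu_1,\qquad N(A)\le C\sqrt v\|\Delta_S\|_F+32\mu_2.$$
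By (18), $\langle A,\Delta\rangle>0$ and $N(A)\le\langle A,\Delta\rangle/40$. Take the threshold $\langle A,\Sigma+\Sigma'\rangle/2$. Markov's inequality bounds the sum of the two labelling error probabilities by $2N(A)/\langle A,\Delta\rangle\le1/20$. ∎

**Lemma 6 (Screening).** *Suppose that Assumption 4 holds. Let $s\ge s_0:=p^2\wedge3pd$, and suppose that $x=\log(ep^2/s)\le Cn$. With probability at least $1-e^{-B/8}$, one of the sets $S=S_I$ satisfies*
$$2\|\Delta_S\|_F\ge\phi^{-4}\|\Delta\|_F-C\big(\sqrt{s_0x/n}+\sqrt v\big).$$

*Proof.* Let $S_0$ be the support of $\Theta-\Theta'=\Theta\Delta\Theta'$, so that $|S_0|\le s_0$. The eigenvalue bounds give
$$\langle\Theta-\Theta',\Delta\rangle\ge\phi^{-2}\|\Delta\|_F^2,\qquad\|\Theta-\Theta'\|_F\le\phi^2\|\Delta\|_F.$$
By Cauchy–Schwarz, $\|\Delta_{S_0}\|_F\ge\phi^{-4}\|\Delta\|_F$.

Apply Lemma 4 to the first $B$ batches, with the seminorms $\|V_{S_0}\|_F$ and $\|V\|_{(s)}$. Both are suprema over matrices of unit Frobenius norm with at most $s$ non-zero entries. Each entry of $\bar\xi$ has variance at most $C/n$. Together with Lemma 3(i) and (iii), this yields $V=\bar\xi_I$ with
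$$\|V_{S_0}\|_F\le C(\sqrt{s_0/n}+\sqrt v),\qquad\|V\|_{(s)}\le C(\sqrt{sx/n}+\sqrt v).$$
Every entry of $\Delta+V$ outside $S=S_I$ has absolute value at most $\|(\Delta+V)_S\|_F/\sqrt s$. Therefore
$$\|\Delta_{S_0}\|_F\le\|\Delta_S\|_F+\|V_{S_0}\|_F+\sqrt{s_0/s}\,\big(\|\Delta_S\|_F+\|V\|_{(s)}\big),$$
and the claim follows. ∎

Now let $\eta^2$ be a sufficiently large multiple of the right side of (5) or (7). We check that some $S_I$ satisfies (18).

- **Theorem 3.1.** Here $s=p^2$ and $\Delta_S=\Delta$, so (18) is the assumed bound.
- **Theorem 3.2 with $u\le1$.** Again $s=p^2$. We have $\sqrt{p^3/(nm)}=pdu/n\le Cpd\log(1+u)/n$. Also $p\le d^2$, so $v\le C(p/m)\log(e+(m\wedge d))$. This gives (18).
- **Theorem 3.2 with $u>1$.** By (8), $s_0\le s\le s_0+pd^2m/n\le4pd^2$, so the same bound on $v$ holds. Moreover,
$$\sqrt{\frac{ps}{nm}}\le\frac pm+\frac{s_0}n+\frac{pd}n,\qquad x\le1+2\log u\le C\log(1+u)\le Cn.$$
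The last step holds because the second argument of the minimum in (7) is below one. Lemma 6 now gives (18), except with probability $e^{-B/8}$.

Condition on the first $B$ batches, fix such a set $S_I$, and apply Lemma 5. In every case, with probability at least $1-2e^{-B/8}$, some rule has population score at least $19/20$.

### B.4 Counting and locating the changepoints

**Scores.** The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $H$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2Ht^2}$ (Massart, 1990). Suppose that each cell adjacent to a window lies within a block. The list is independent of these two cells. Taking $t=1/40$, all scores are within $1/20$ of their population values, except with probability
$$4\cdot4^Be^{-H/800}\le4e^{-B/8}.$$

**Counting.** Let $j_k$ be the index of the cell containing $\tau_k$. By (3), these indices are at least ten apart, and each such cell has at least nine complete cells on either side.

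If $|j-j_k|\ge2$ for all $k$, the two cells adjacent to cell $j$ lie in the same block. All population scores are then zero, and cell $j$ is not flagged.

If a window contains cell $j_k$, then B.3 applies. Its local rule has score at least $18/20$, and hence population score at least $17/20$. In particular, cell $j_k$ is flagged.

On these events $\hat K=K$, and the $k$th run starts at $j_k-1$ or $j_k$. The corresponding two-cell window contains $\tau_k$.

**Locating.** Fix either of the two-cell windows that contain cell $j_k$. Its local rule is independent of the data inside it. Condition on a rule with population score at least $17/20$, and let bin $i_0$ contain $\tau_k$. The labels are independent. Each earlier bin has label $0$, and each later bin has label $1$, with probability at least $3/4$.

If $i_0+j$ minimises the partial sum for some $j\ge1$, then at least half of the $j$ bins after $i_0$ are mislabelled. By Hoeffding's inequality this has probability at most $e^{-j/8}$. The same bound applies to a minimiser at $i_0-1-j$. Sum over $j\ge B$. Except with probability $18e^{-B/8}$, the error is at most $Bm_0<r$.

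### B.5 Summary

There are at most $40T/n$ windows. For each one, the exceptional events above have total probability at most $24e^{-B/8}$. Since $B\ge24\ell$ and $e^\ell\ge40$, the estimator fails with probability at most
$$960\,\frac Tn\,e^{-3\ell}=960\,\alpha e^{-2\ell}<\alpha.$$
This proves (4), and completes the proofs of Theorems 3.1 and 3.2. ∎
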